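# The Optimal Order of Multi-stage Newton Iteration for Online Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner with little storage may keep a buffer of $K^\alpha$ out of $K$ data batches. Afterwards it records only gradients and Hessians at its current estimate, which it revises $T$ times. Newton's method squares the error at each revision, which leads to the condition $\alpha>2^{-T}$. We ask how much can be gained from the Hessians left over from earlier stages, and we give the exact answer for smooth convex losses in every fixed dimension $p$. The threshold for attaining the optimal rate at every revision is $\alpha=1/A_T$, where $A_T$ is an explicit integer sequence. It grows like $\rho_p^T$, where $\rho_p>2$ solves $\rho^{p+1}(\rho-2)=2(\rho-1)$. Thus the optimal order is $2.481$ in dimension one, $2.223$ in dimension two, and about $2+2^{-p}$ for large $p$. A new secant equation attains the threshold with asymptotically normal estimates. The matching lower bound allows unlimited memory and computation.

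## 1 Introduction

Continual learning trains one model on a stream of tasks whose data cannot be kept. A common protection against forgetting is to replace each past task by a gradient and a Hessian. These summaries describe the task only near the parameter at which they were computed. The learner must therefore revise that parameter often enough for new summaries to remain useful.

Lu, Wang, Zhao, Zhu and Zhu (2025) study this problem when the task parameters carry random effects. Their Multi-stage Newton Iteration (MSNI) starts from $K^{\alpha}$ stored batches and revises its estimate at checkpoints $K^{\alpha_1},\dots,K^{\alpha_T}=K$. Their theory requires $\alpha_{t+1}<2\alpha_t$, and hence $\alpha>2^{-T}$. The number two is the order of Newton's method.

However, MSNI holds more information than a Newton step uses. It has Hessians at *all* of its earlier estimates, and it only averages them. Differences between these Hessians carry information about the third derivative, which is the source of Newton's error. On the other hand, the older Hessians are noisier, and they were computed farther from the target. This raises our question: **with the information available to MSNI, how fast can the checkpoints grow?**

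To state the answer, put $A_{-1}=0$ and
$$
A_t=2^{t+1}-1\quad(0\le t\le p),\qquad A_{t+1}=2A_t+2A_{t-p}-2A_{t-p-1}\quad(t\ge p). \tag{1}
$$
Let $\rho_p$ be the unique root greater than two of
$$
\rho^{p+1}(\rho-2)=2(\rho-1). \tag{2}
$$
Our contributions are as follows.

- We develop a Reciprocal Secant Newton Iteration (RSNI), which uses the last $p+2$ Hessians. It works with buffer exponents arbitrarily close to $1/A_T$. At every checkpoint it has the same normal limit as the estimator that retains all the data.

- We prove that no learner is rate-optimal at every checkpoint when $\alpha<1/A_T$. The optimal order is therefore exactly $\rho_p$. Old Hessians first lower the threshold at stage $p+1$. Keeping more than $p+2$ of them does not lower it further.

- We settle two related questions. Without Hessians the threshold is $1/(T+1)$, so old gradients give no secant acceleration. If evaluation points may be chosen freely and only the final estimate matters, the order is still $2+\Theta(2^{-p})$.

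## 2 Related Work

Quadratic summaries of past data underlie elastic weight consolidation (Kirkpatrick et al., 2017) and renewable estimation (Luo and Song, 2020). The trade-off between the initial sample and the number of Newton steps appears in Kutoyants and Motrunich (2016). They use learning intervals $n^\delta$ with $\delta>1/2$ for one step and $\delta>1/4$ for two. Chen, Liu and Zhang (2019) use doubly exponential checkpoints for online quantile regression. These analyses, like that of Lu et al. (2025), rest on order two.

Taking higher derivatives from a pilot sample is the idea behind surrogate likelihoods (Jordan, Lee and Yang, 2019; Duan et al., 2020). The first $p$ stages of our algorithm use only this idea, which improves a constant but not the order.

Iterations with memory are classical for noiseless equations. In one dimension, reusing function values and first derivatives gives orders that approach three (Traub, 1964), and three is a barrier (Brent, Winograd and Wolfe, 1973). In higher dimensions, memory does not raise the order that can be guaranteed for arbitrary positions of the earlier points (Woźniakowski, 1974). Schnabel and Frank (1984) build higher-order models from past iterates. Welzel and Hauser (2024) approximate third derivatives by secant equations for Hessians. Our equations (6) are of this kind. The additional equation (7) is what makes the order optimal.

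Arjevani, Shamir and Shiff (2019) prove lower bounds for second-order methods in sufficiently large dimension. Duchi, Ruan and Yun (2018) bound the rounds of adaptivity needed with zeroth- and first-order stochastic information. We borrow from this literature the use of perturbations that vanish at the queried points. To our knowledge, neither a dimension-dependent order for stagewise estimation nor a lower bound matching it was known.

## 3 Preliminaries

### 3.1 Notation

The parameter space $\Theta$ is the closed unit ball of $\mathbb R^p$. We regard the derivative $D^jF(\theta)$ as a symmetric $j$-linear form and put its arguments in brackets. Thus $D^3F(\theta)[v]$ is a matrix and $D^3F(\theta)[v,v]$ is a vector. All norms are Euclidean. The integers $p$ and $T$ are fixed, and $K\to\infty$.

### 3.2 Problem Setup

Batch $k$ has average loss $L_k(\theta)=n^{-1}\sum_{i\le n}l(X_{k,i},Y_{k,i},\theta)$. Its data are generated under a task parameter $\theta_k=\theta_0+\eta_k$ with independent, identically distributed random effects. We use only the consequence that $L_1,L_2,\dots$ are i.i.d. random functions. The target $\theta^*$ minimizes $F=\mathbb EL_1$.

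A *schedule* consists of fixed exponents $0<\alpha=\alpha_0<\dots<\alpha_T=1$. We write
$$
K_t=\lfloor K^{\alpha_t}\rfloor,\qquad e_t=K^{-\alpha_t/2},\qquad d_t=\alpha_{t+1}-2\alpha_t,\qquad F_0=\frac1{K_0}\sum_{k\le K_0}L_k .
$$
A *learner* produces estimates $\hat\theta_0,\dots,\hat\theta_T\in\Theta$. The estimate $\hat\theta_t$ may be any measurable function of

- an independent random seed;
- the entire functions $L_1,\dots,L_{K_0}$, which form the buffer;
- the value, gradient and Hessian of $L_k$ at $\hat\theta_s$, for all $s<t$ and $K_s<k\le K_{s+1}$.

MSNI is such a learner. We call a learner *rate-optimal* if $\|\hat\theta_t-\theta^*\|=O_p(e_t)$ for every $t$, uniformly over the class $\mathcal P$ defined below. Let $\alpha^*(p,T)$ be the infimum of $\alpha$ over all schedules that admit a rate-optimal learner.

## 4 Reciprocal Secant Newton Iteration

### 4.1 Assumptions

Fix $M\ge100p$. The class $\mathcal P$ consists of all laws of $L_1$ that satisfy the following conditions.

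**Assumption 4.1** (Convexity). Almost surely, $L_1$ is convex and five times continuously differentiable on $\Theta$.

**Assumption 4.2** (Moments). $\mathbb E|L_1(0)|<\infty$, and $\mathbb E\sup_\Theta\|D^jL_1\|^3\le M$ for $1\le j\le5$.

**Assumption 4.3** (Eigenvalues). $F$ has a minimizer with $\|\theta^*\|\le1/2$. All eigenvalues of $\Sigma=D^2F(\theta^*)$ and $\Gamma=\operatorname{Cov}\{\nabla L_1(\theta^*)\}$ are at least $1/M$.

These conditions require more smoothness than the Lipschitz Hessian assumed by Lu et al. They cover, for example, random-effects logistic regression with bounded, nondegenerate covariates. Our upper bounds hold along every sequence of laws in $\mathcal P$. All proofs are in the appendices.

### 4.2 One-stage Iteration

Let $g_t$ and $H_t$ be the averages of $\nabla L_k(\hat\theta_t)$ and $D^2L_k(\hat\theta_t)$ over $K_t<k\le K_{t+1}$. Given a symmetric trilinear form $C_t$, we take the classical Chebyshev step
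$$
\delta_t=-H_t^{-1}g_t,\qquad \hat\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\hat\theta_t+\delta_t-\tfrac12H_t^{-1}C_t[\delta_t,\delta_t]\Big). \tag{3}
$$

**Theorem 4.1.** *Let $0<d_t<\alpha_t$. Suppose that $\hat\theta_t$ depends only on the first $K_t$ batches, that $\hat\theta_t-\theta^*=O_p(e_t)$, and that $\|C_t-D^3F(\hat\theta_t)\|=o_p(K^{-d_t/2})$. Then*
$$
\hat\theta_{t+1}-\theta^*=-\Sigma^{-1}\zeta_t+o_p(e_{t+1}), \tag{4}
$$
*where $\zeta_t$ is the average of $\nabla L_k(\theta^*)$ over $K_t<k\le K_{t+1}$.*

**Remark 4.1.** Step (3) uses only the newest gradient. MSNI instead averages gradients computed at different points, which can introduce a bias. For $L_k(\theta)=(\theta-X_k)^2/2$ and $T=2$, it returns the sample mean plus $(K_1/K_2)(\hat\theta_1-\hat\theta_0)$. This term is of larger order than $K^{-1/2}$ when $2\alpha_1>1+\alpha_0$, a case that the conditions of Lu et al. allow. We do not rely on their theorems.

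### 4.3 Multi-stage Iteration

Theorem 4.1 reduces the problem to estimating the third derivative. Fix $t\ge p$, and put
$$
v_j=\hat\theta_{t-j}-\hat\theta_t,\qquad \Delta_j=H_{t-j}-H_t .
$$
With derivatives taken at $\hat\theta_t$, we will show that
$$
\Delta_j=D^3F[v_j]+\tfrac12D^4F[v_j,v_j]+O_p(e_{t-j+1}). \tag{5}
$$
We specify $C_t$ in the basis $v_1,\dots,v_p$. The ordinary secant equations
$$
C_t[v_i,v_j,v_k]=\Delta_i[v_j,v_k]\qquad(1\le i\le j\le k\le p,\ \ i<p) \tag{6}
$$
determine every entry except $C_t[v_p,v_p,v_p]$.

For this last entry the fourth-order term in (5) is too large. Estimating all of $D^4F$ would require much older Hessians. Instead, observe that $\Delta_p[v_{p+1},v_{p+1}]$ and $\Delta_{p+1}[v_p,v_p]$ contain the *same* fourth-order term, by the symmetry of $D^4F$. Subtracting them gives the **reciprocal secant equation**
$$
C_t[v_p,\,v_{p+1},\,v_{p+1}-v_p]=\Delta_p[v_{p+1},v_{p+1}]-\Delta_{p+1}[v_p,v_p]. \tag{7}
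$$
When $t=p$ there is no $v_{p+1}$, and we use the buffer:
$$
C_p[v_p,v_p,v_p]=\Delta_p[v_p,v_p]-\tfrac12D^4F_0(\hat\theta_0)[v_p,v_p,v_p,v_p]. \tag{8}
$$

> **Algorithm 1: Reciprocal Secant Newton Iteration (RSNI)**
>
> 1. Minimize $F_0$ over $\Theta$ to obtain $\hat\theta_0$. Store $D^3F_0(\hat\theta_0)$ and $D^4F_0(\hat\theta_0)$, and discard the buffer.
> 2. For $t=0,\dots,T-1$:
>    - Accumulate $g_t$ and $H_t$. Keep only the last $p+2$ estimates and Hessians.
>    - If $t<p$, set $C_t=D^3F_0(\hat\theta_0)$. If $t=p$, solve (6) and (8). If $t>p$, solve (6) and (7).
>    - Compute $\hat\theta_{t+1}$ from (3). If any linear system is singular, set $\hat\theta_{t+1}=\hat\theta_t$.

**Theorem 4.2.** *Put $d_{-1}=d_0$. Suppose that $0<d_0\le\dots\le d_{T-1}$ and*
$$
d_t<\alpha_0\quad(t<p),\qquad d_t<\alpha_{t-p}+d_{t-p-1}\quad(t\ge p). \tag{9}
$$
*Let $V=\Sigma^{-1}\Gamma\Sigma^{-1}$. For Algorithm 1, the vectors $\sqrt{K_t}\,V^{-1/2}(\hat\theta_t-\theta^*)$, $0\le t\le T$, converge jointly to independent $N(0,I_p)$ vectors.*

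**Remark 4.2.** Secant methods usually need an assumption that successive steps remain linearly independent. Here sampling noise provides it, because the errors of successive estimates are asymptotically independent and Gaussian.

### 4.4 Optimality

We next show that no other use of the same information does better.

**Theorem 4.3.** *Suppose that a learner satisfies $\|\hat\theta_t-\theta^*\|=O_p(K^\varepsilon e_t)$ uniformly over $\mathcal P$, for every $t\le T$ and every $\varepsilon>0$. Then $\alpha_t\le A_t\alpha$ for all $t\le T$.*

Combining the two bounds gives our main result.

**Theorem 4.4.** *For all $p,T\ge1$,*
$$
\alpha^*(p,T)=1/A_T .
$$
*Moreover, $A_T\asymp\rho_p^T$ as $T\to\infty$, and $\rho_p=2+\{1+o(1)\}2^{-p}$ as $p\to\infty$.*

*For the schedule $\alpha_t=\kappa^{t-T}$, that is, $K_{t+1}\approx K_t^\kappa$, Algorithm 1 is rate-optimal for every $T$ if $2<\kappa<\rho_p$. If $\kappa>\rho_p$, no learner is rate-optimal once $T$ is large enough.*

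**Remark 4.3.** The obstruction is a single quartic. Let the affine function $\ell$ vanish at the last $p$ estimates, and let $b$ be its value at the estimate before them. The Hessian of $\ell^3(\ell-2b)$ vanishes at all $p+1$ of these points. Only older and noisier Hessians can detect this perturbation at the relevant scale, and (7) extracts the information they contain about it.

The last two theorems vary the information available to the learner.

**Theorem 4.5.** *If only values and gradients are observed after the buffer, the threshold is $1/(T+1)$ in every dimension.*

**Theorem 4.6.** *Suppose that the $T$ evaluation points may be chosen adaptively anywhere in $\Theta$, with arbitrary stage lengths and no requirement on their accuracy. Put $\lambda=2+2^{4-p}$. For every output $\hat\theta_T\in\Theta$, there is a sequence of laws in $\mathcal P$ along which*
$$
\mathbb P\big(\|\hat\theta_T-\theta^*\|\ge K^{-\alpha\lambda^T}\big)\to1 .
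$$

**Remark 4.4.** In this more permissive problem, the threshold for a root-$K$ consistent output lies between $\lambda^{-T}/2$ and $1/A_T$. Its order is therefore still $2+\Theta(2^{-p})$.

## 5 Numerical Illustration

The table lists the reciprocal of the buffer threshold. The entries come from the formulas above, not from simulation.

| | $T=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | Order |
|---|---|---|---|---|---|---|---|
| Gradients only | 2 | 3 | 4 | 5 | 6 | 7 | 1 |
| MSNI condition | 2 | 4 | 8 | 16 | 32 | 64 | 2 |
| Optimal, $p=4$ | 3 | 7 | 15 | 31 | 64 | 132 | 2.057 |
| Optimal, $p=3$ | 3 | 7 | 15 | 32 | 68 | 144 | 2.112 |
| Optimal, $p=2$ | 3 | 7 | 16 | 36 | 80 | 178 | 2.223 |
| Optimal, $p=1$ | 3 | 8 | 20 | 50 | 124 | 308 | 2.481 |

## 6 Conclusion

Newton's order two is not the statistical limit of multi-stage learning in any finite dimension. The limit is the algebraic number $\rho_p$, and $p+2$ stored Hessians attain it. The gain decays exponentially with the dimension, so doubling the exponent is nearly optimal in larger models.

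Several questions remain. Our results keep $p$ and $T$ fixed, and the lower bounds are minimax over smooth convex losses. A particular known loss may allow more. We have not determined the exact order for free evaluation points, or for losses with fewer than five derivatives.

## Appendix A: Upper Bounds

In both appendices we abbreviate $\hat\theta_t$ to $x_t$.

### A.1 Proof of Theorem 4.1

Put $z=\theta^*-x_t$. Condition on the first $K_t$ batches and apply Chebyshev's inequality, first to $D^2L_k(x_t)$ and then to $\nabla L_k(x_t)-\nabla L_k(\theta^*)$. This gives
$$
H_t=D^2F(x_t)+O_p(e_{t+1}),\qquad g_t=\nabla F(x_t)+\zeta_t+O_p(e_te_{t+1}). \tag{10}
$$
In particular $H_t-\Sigma=o_p(1)$. The hypothesis on $d_t$ says that $e_t^3\ll e_{t+1}\ll e_t^2$. Expanding $\nabla F(\theta^*)=0$ about $x_t$ therefore yields
$$
g_t+H_tz=\zeta_t-\tfrac12D^3F(x_t)[z,z]+o_p(e_{t+1}).
$$
It follows that $\delta_t-z=-H_t^{-1}(g_t+H_tz)=O_p(e_t^2)$. Since $K^{-d_t/2}e_t^2=e_{t+1}$, we obtain
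$$
C_t[\delta_t,\delta_t]=D^3F(x_t)[z,z]+o_p(e_{t+1}).
$$
Before projection, the new error is thus
$$
-H_t^{-1}\big(g_t+H_tz+\tfrac12C_t[\delta_t,\delta_t]\big)=-\Sigma^{-1}\zeta_t+o_p(e_{t+1}).
$$
The projection is inactive with probability tending to one. ∎

### A.2 Proof of Theorem 4.2

By passing to subsequences, we may assume that $\Sigma$ and $\Gamma$ converge to positive definite limits.

First, $d_t<\alpha_t$ for every $t$. This is clear for $t<p$. For $t\ge p$, induction gives $d_t<\alpha_{t-p}+d_{t-p}<2\alpha_{t-p}<\alpha_t$. Hence $e_s^3\ll e_{s+1}\ll e_s^2$ for all $s<T$.

*Initial estimate.* We have $\nabla F_0(\theta^*)=O_p(e_0)$, $D^2F_0(\theta^*)=\Sigma+O_p(e_0)$ and $\sup_\Theta\|D^3F_0\|=O_p(1)$. Thus, for large $r$, $F_0$ exceeds $F_0(\theta^*)$ on the sphere of radius $re_0$ about $\theta^*$, with probability close to one. Convexity gives $x_0-\theta^*=O_p(e_0)$. Expanding the gradient then gives
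$$
x_0-\theta^*=-\Sigma^{-1}\nabla F_0(\theta^*)+o_p(e_0).
$$

*Induction.* Suppose that $x_1,\dots,x_t$ satisfy (4). Their leading terms, and that of $x_0$, are averages over disjoint sets of batches. By Lyapunov's theorem, the vectors $(x_s-\theta^*)/e_s$, $s\le t$, converge jointly to independent nondegenerate Gaussian vectors $G_s$. By Theorem 4.1, it remains to prove that
$$
R:=C_t-D^3F(x_t)=o_p(K^{-d_t/2}).
$$
Comparing both derivatives with their values at $\theta^*$ and using Assumption 4.2, we have
$$
D^jF_0(x_0)-D^jF(x_t)=O_p(e_0)\qquad(j=3,4). \tag{11}
$$
Together with (9), this settles $t<p$.

Now let $t\ge p$. Put $s=t-p$ and $\gamma=K^{-(\alpha_s+d_{s-1})/2}$. By (9), it suffices to show that $R=O_p(\gamma)$. We will use
$$
e_{s+1}\le e_{s+1}/e_s\le\gamma,\qquad\text{and}\qquad e_s^2/e_{s-1}^2=\gamma\ \text{ if }s\ge1 .
$$
Equation (5) follows from (10) and Taylor's theorem, since the Taylor remainder is $O_p(e_{t-j}^3)=o_p(e_{t-j+1})$.

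The normalized vectors $u_j=v_j/e_{t-j}$ converge jointly to $G_{t-j}$. Any $p$ of these limits are almost surely linearly independent. So the matrix $(u_1,\dots,u_p)$ and its inverse are $O_p(1)$, and it suffices to bound the entries of $R$ in this basis.

For an entry in (6), equation (5) gives $\Delta_i-D^3F(x_t)[v_i]=O_p(e_{t-i}^2)$. Since $i<p$,
$$
R[u_i,u_j,u_k]=O_p(e_{t-i})=O_p(e_{s+1})=O_p(\gamma). \tag{12}
$$
Only $R[u_p,u_p,u_p]$ remains. If $t=p$, then (5), (8) and (11) bound it by $O_p(e_1/e_0+e_0^2)=O_p(\gamma)$.

If $t>p$, substitute (5) into (7). The fourth-order terms cancel, leaving
$$
R[v_p,v_{p+1},v_{p+1}-v_p]=O_p(e_{s+1}e_{s-1}^2+e_s^3).
$$
Divide by $e_se_{s-1}^2$ and put $\omega=e_s/e_{s-1}\to0$. Then
$$
R[u_p,u_{p+1},u_{p+1}-\omega u_p]=O_p(\gamma).
$$
Write $u_{p+1}=\sum_{j\le p}c_ju_j$. By the Gaussian limit, every $c_j$ is $O_p(1)$, and so is $1/c_p$. Expanding the last display and using (12), we find
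$$
c_p(c_p-\omega)R[u_p,u_p,u_p]=O_p(\gamma).
$$
Hence $R=O_p(\gamma)$. The same limits show that the linear systems are nonsingular with probability tending to one. ∎

## Appendix B: Lower Bounds

For nonnegative random variables, write $U\preceq W$ if $\mathbb P(U\le K^\varepsilon W)\to1$ for every $\varepsilon>0$. This relation is transitive and respects finite sums and products. For any normal variable $Z$, whatever its mean,
$$
\mathbb P\{|Z|<K^{-\varepsilon}\operatorname{sd}(Z)\}\le K^{-\varepsilon}. \tag{13}
$$

### B.1 A Gaussian experiment

Let $\mathcal V$ be the space of polynomials on $\mathbb R^p$ of degree at most $4T+3$, with the Euclidean norm of the coefficients. Put $\sigma=1/\log K$. Independently draw

- $f\sim N(0,\sigma^2K_0^{-1}I)$ in $\mathcal V$;
- $\xi_k\sim N(0,\sigma^2I)$ in $\mathcal V$;
- $\eta_k$ uniformly from the sphere of radius $1/10$ in $\mathbb R^p$.

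Define
$$
L_k(x)=\tfrac12\|x\|^2+f(x)+\xi_k(x)+\eta_k^\top x,\qquad\text{so that}\qquad F(x)=\tfrac12\|x\|^2+f(x).
$$
Choose $c>0$ such that every $h\in\mathcal V$ with $\|h\|\le2c$ has its first five derivatives bounded by $1/10$ on $\Theta$.

Suppose that $\|f\|\le c$, and replace each $\xi_k$ by $\xi_k1\{\|\xi_k\|\le c\}$. By symmetry this does not change $F$. The resulting law belongs to $\mathcal P$, because the losses are convex, $\|\theta^*\|\le1/10$, and $\Gamma\ge I/(100p)$. Moreover, the eigenvalues of $D^2F$ lie in $[0.9,1.1]$.

With probability tending to one, $\|f\|\le c$ and none of the first $K$ batches is altered. A guarantee that holds uniformly over $\mathcal P$ therefore holds in the untruncated experiment. Conversely, failure in that experiment with probability tending to one implies the same along some sequence in $\mathcal P$. We work in the untruncated experiment, extending the learner's rules measurably where necessary.

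Let $\mathcal G_t$ be generated by the seed, all the $\eta_k$, and the observations available at checkpoint $t$. Put
$$
J_s(h)=|h(x_s)|+\|\nabla h(x_s)\|+\|D^2h(x_s)\|,
$$
and let $\Pi_s$ be the orthogonal projection onto the orthogonal complement of $\{h:J_s(h)=0\}$. A batch evaluated at $x_s$ reveals exactly $\Pi_s(f+\xi_k)$, and $\Pi_s$ is determined by earlier observations. Applying Bayes' rule stage by stage shows that $f$, given $\mathcal G_t$, is Gaussian with precision form
$$
Q_t(h)=\sigma^{-2}\Big\{2K_0\|h\|^2+\sum_{s<t}(K_{s+1}-K_s)\|\Pi_sh\|^2\Big\}.
$$
A polynomial has the same image under $\Pi_s$ as its quadratic Taylor polynomial at $x_s$. Thus $\|\Pi_sh\|$ is at most a constant times $J_s(h)$. For $h$ of bounded norm it follows that
$$
Q_t(h)\preceq K_t,\qquad Q_t(h)\preceq K_0+\sum_{s<t}K_{s+1}J_s(h)^2. \tag{14}
$$

Let $h\ne0$ and a unit vector $n$ be $\mathcal G_t$-measurable. The variable $n^\top\nabla F(x_t)$ is affine in $f$, so it is conditionally normal. By the Cauchy–Schwarz inequality, its conditional variance is at least $\{n^\top\nabla h(x_t)\}^2/Q_t(h)$. By (13),
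$$
|n^\top\nabla h(x_t)|\,Q_t(h)^{-1/2}\preceq|n^\top\nabla F(x_t)|\preceq\|x_t-\theta^*\|. \tag{15}
$$

Finally, choose measurably a unit vector $n_t$ orthogonal to $x_s-x_t$ for all $s\ge0$ with $t-p<s<t$. There are at most $p-1$ such vectors. Put
$$
\ell_t(x)=n_t^\top(x-x_t).
$$
This function vanishes at $x_s$ whenever $t-p<s\le t$.

### B.2 Proof of Theorem 4.3

By hypothesis, $\|x_t-\theta^*\|\preceq e_t$. Hence $\|x_s-x_t\|\preceq e_s$ for $s<t$.

*Step 1: each estimate leaves the preceding hyperplane.* Apply (14) and (15) with $h=\ell_t$ and $n=n_t$. This gives $e_t\preceq|n_t^\top\nabla F(x_t)|$. Now
$$
\nabla F(x_t)=x_t-\theta^*+\nabla f(x_t)-\nabla f(\theta^*),\qquad\|f\|\preceq e_0,
$$
and so
$$
|n_t^\top\nabla F(x_t)+\ell_t(x_{t+1})|\preceq e_{t+1}+e_0e_t .
$$
The right side is smaller than $e_t$ by a power of $K$. Therefore
$$
e_t\preceq|\ell_t(x_{t+1})|\preceq e_t\qquad(t<T). \tag{16}
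$$

*Step 2: the estimates are in general position.* Let $t\ge p$, and put
$$
b=\ell_t(x_{t-p}),\qquad W=|\det(x_{t-p}-x_t,\dots,x_{t-1}-x_t)|.
$$
The number $W$ is the product, over $t-p\le s<t$, of the distances from $x_{s+1}$ to the affine hull of $x_{t-p},\dots,x_s$. This hull lies in $\{\ell_s=0\}$, so (16) gives $\prod_{s=t-p}^{t-1}e_s\preceq W$.

On the other hand, all columns but the first are orthogonal to $n_t$. Hadamard's inequality gives $W\preceq|b|\prod_{s=t-p+1}^{t-1}e_s$. Consequently
$$
e_{t-p}\preceq|b|\preceq e_{t-p}. \tag{17}
$$

*Step 3: perturbations that the learner cannot resolve.* For $t<p$, take $h=\ell_t^3$. Then $J_s(h)=0$ for all $s\le t$, so $Q_{t+1}(h)\preceq K_0$. Equation (15) at checkpoint $t+1$, with $n=n_t$, gives $e_0e_t^2\preceq e_{t+1}$ by (16). That is,
$$
d_t\le\alpha\qquad(t<p). \tag{18}
$$
For $p\le t<T$, take $h=\ell_t^3(\ell_t-2b)$. Its norm is bounded, and
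$$
\nabla h=\ell_t^2(4\ell_t-6b)\,n_t,\qquad D^2h=12\,\ell_t(\ell_t-b)\,n_tn_t^\top .
$$
Therefore

- $J_s(h)=0$ for $t-p<s\le t$;
- $J_{t-p}(h)\preceq e_{t-p}^3$, because the Hessian vanishes at $x_{t-p}$;
- $J_s(h)\preceq e_s^2$ for $s<t-p$.

By (14), $Q_{t+1}(h)\preceq K^\mu$, where
$$
\mu=\max\{\alpha,\ d_{t-p}-\alpha_{t-p},\ d_0,\dots,d_{t-p-1}\}.
$$
By (16) and (17), $e_t^2e_{t-p}\preceq|n_t^\top\nabla h(x_{t+1})|$. Equation (15) now gives $e_t^2e_{t-p}K^{-\mu/2}\preceq e_{t+1}$. Equivalently,
$$
d_t\le\max\big\{d_{t-p},\ \alpha_{t-p}+\max(\alpha,d_0,\dots,d_{t-p-1})\big\}. \tag{19}
$$

*Step 4: solving the inequalities.* Put $B_t=A_{t+1}-2A_t$. Definition (1) is equivalent to $A_0=1$ together with
$$
A_{t+1}=2A_t+B_t,\qquad B_t=1\ \ (-1\le t<p),\qquad B_t=A_{t-p}+B_{t-p-1}\ \ (t\ge p). \tag{20}
$$
By induction, $B_t$ is nondecreasing.

Suppose that $\alpha_s\le\alpha A_s$ for $s\le t$ and that $d_s\le\alpha B_s$ for $s<t$. Then (18) or (19) gives $d_t\le\alpha B_t$. Hence $\alpha_{t+1}=2\alpha_t+d_t\le\alpha A_{t+1}$, which completes the induction. ∎

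### B.3 Proof of Theorem 4.4

Theorem 4.3 gives $1=\alpha_T\le A_T\alpha$. For the converse, fix $\tau\in(0,1)$ and define $a_0=1$ and
$$
a_{t+1}=2a_t+b_t,\qquad b_t=\tau\ \ (-1\le t<p),\qquad b_t=\tau(a_{t-p}+b_{t-p-1})\ \ (t\ge p).
$$
The sequence $b_t$ is positive and nondecreasing, and $\alpha_t=a_t/a_T$ satisfies (9). As $\tau\uparrow1$, we have $a_T\to A_T$. Theorem 4.2 thus gives $\alpha^*(p,T)\le1/A_T$.

Equation (2) can be written as
$$
(\rho-2)(\rho^p-\rho^{-1})=1 .
$$
The left side increases from zero to infinity on $[2,\infty)$, so the root is unique. This form also shows that $\rho_p-2\le(2^p-\frac12)^{-1}$. Hence $\rho_p^p/2^p\to1$ and $2^p(\rho_p-2)\to1$.

The pair $(\rho_p^t,(\rho_p-2)\rho_p^t)$ solves the two recursions in (20). Their coefficients and initial values are positive. Comparison with constant multiples of this solution gives $A_T\asymp\rho_p^T$.

Finally, let $\alpha_t=\kappa^{t-T}$, so that $d_t=(\kappa-2)\alpha_t$. If $2<\kappa<\rho_p$, then $(\kappa-2)(\kappa^p-\kappa^{-1})<1$. This is condition (9) for $t>p$. It implies (9) for $t\le p$ as well, because $\kappa^{p-1}\le\kappa^p-1\le\kappa^p-\kappa^{-1}$. If $\kappa>\rho_p$, then $\alpha=\kappa^{-T}<1/A_T$ for large $T$. ∎

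### B.4 Proof of Theorem 4.5

For the upper bound, use the fixed-Hessian step of Jordan, Lee and Yang (2019):
$$
x_{t+1}=\operatorname{Proj}_\Theta\big(x_t-D^2F_0(x_0)^{-1}g_t\big).
$$
Since $D^2F_0(x_0)=\Sigma+O_p(e_0)$, equation (10) bounds its error by $O_p(e_{t+1}+e_0e_t)$. It is therefore rate-optimal for $\alpha_t=(t+1)/(T+1)$.

For the lower bound, omit the Hessian from $J_s$ and use linear Taylor polynomials in Section B.1. Equations (14)–(16) remain valid. Take $h=\ell_t^2$. Then $J_s(h)=0$ for $t-p<s\le t$, and $J_s(h)\preceq e_s$ for $s\le t-p$. Also $e_t\preceq|n_t^\top\nabla h(x_{t+1})|$. Equations (14) and (15) give
$$
\alpha_{t+1}-\alpha_t\le\max\big(\{\alpha\}\cup\{\alpha_{s+1}-\alpha_s:0\le s\le t-p\}\big).
$$
By induction every increment is at most $\alpha$. Hence $1\le(T+1)\alpha$. ∎

### B.5 Proof of Theorem 4.6

Let $x_0,\dots,x_{T-1}$ be the evaluation points and let $x_T$ be the output. Enlarge $\mathcal G_t$ by revealing every $\xi_k$ with $k>K_0$, together with the exact value, gradient and Hessian of $f$ at $x_0,\dots,x_{t-1}$. This contains all the learner's information, whatever the stage lengths. Given $\mathcal G_t$, the polynomial $f$ is Gaussian on a translate of
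$$
\mathcal V_t=\{h:J_s(h)=0\text{ for all }s<t\},
$$
with variance $\sigma^2/(2K_0)$ in every direction of $\mathcal V_t$.

Put $r_t=|\ell_t(\theta^*)|\le\|x_t-\theta^*\|$. Define $w_0=1$ and
$$
w_t(x)=\ell_{t-1}(x)^2\prod_{0\le s\le t-p}\|x-x_s\|^4\qquad(t\ge1).
$$
The polynomial $h=\ell_tw_t$ is nonzero, has bounded norm and belongs to $\mathcal V_t$.

Write $f=f_\perp+Sh/\|h\|$, with $f_\perp$ orthogonal to $h$. Given $\mathcal G_t$ and $f_\perp$, the coefficient $S$ is normal with variance $\sigma^2/(2K_0)$. Let $y$ be a measurably chosen minimizer of $\frac12\|x\|^2+f_\perp(x)$ over $\Theta\cap\{\ell_t=0\}$. It does not depend on $S$. It also minimizes $F$ on that set, because $h$ vanishes there. Since $\nabla h(y)=w_t(y)n_t$, (13) gives
$$
e_0|w_t(y)|\preceq|n_t^\top\nabla F(y)|\preceq\|y-\theta^*\|.
$$

On the event $\|f\|\le c$ we also have $\|y-\theta^*\|\le4r_t$. If $r_t>1/2$, this follows from the diameter of $\Theta$. Otherwise the projection of $\theta^*$ onto $\{\ell_t=0\}$ lies in $\Theta$. Comparing the values of $F$ at $y$ and at this projection gives $0.9\|y-\theta^*\|^2\le1.1r_t^2$.

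In particular $e_0\preceq r_0$. For $t\ge1$, let $m_t=\min_{s<t}r_s$. Either $r_t\ge m_t/8$, or $\|y-\theta^*\|\le m_t/2$. In the second case $|\ell_{t-1}(y)|\ge r_{t-1}/2$, and $\|y-x_s\|\ge r_s/2$ for all $s<t$. Thus
$$
\min\Big\{m_t,\ e_0r_{t-1}^2\prod_{s\le t-p}r_s^4\Big\}\preceq r_t .
$$
By induction $e_0^{N_t}\preceq r_t$, where
$$
N_0=1,\qquad N_t=2N_{t-1}+1+4\sum_{s\le t-p}N_s .
$$
A second induction shows that $N_t+1\le2\lambda^t$. Indeed, since $\lambda\ge2$,
$$
N_t+1\le4\lambda^{t-1}+16\lambda^{t-p}\le2\lambda^{t-1}(2+2^{4-p})=2\lambda^t .
$$
Therefore $\|x_T-\theta^*\|\ge r_T\ge e_0^{2\lambda^T}=K^{-\alpha\lambda^T}$ with probability tending to one. ∎
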